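# The Chernoff Bound for Random Walks: A Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the random walk on a finite, connected, weighted undirected graph, started in an arbitrary distribution. Gillman showed that the number of visits to a set of vertices satisfies a Chernoff bound governed by the gap between the two largest eigenvalues of the walk. We give a short proof of his theorem, with a better exponent. We condition the stationary walk on the deviation and apply the eigenvalue gap to one vector, the square root of the conditional occupation density. The estimates needed are two uses of Jensen's inequality and two of the Cauchy–Schwarz inequality. There is no moment generating function, no perturbed matrix to estimate, and no parameter to optimize.

We next consider finite Markov chains that need not be reversible. A variant of the argument gives Hoeffding and Bernstein bounds in terms of the eigenvalue gap of the additive symmetrization.

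# 1 Introduction

## The Main Result

Let $G$ be a finite connected undirected graph with positive edge weights, and let $\pi$ be the stationary distribution of the random walk on $G$. Suppose we estimate the measure $\pi(A)$ of a set of vertices from the number $t_n$ of visits to $A$ in $n$ steps. Gillman [Gi93, Theorem 1] proved that for every starting distribution $\mathbf q$, every $n\ge1$ and every $\gamma\ge0$,

$$\Pr[t_n-n\pi(A)\ge\gamma]\le 2N_{\mathbf q}\,e^{-\gamma^2\epsilon/(20n\nu)}.\tag{1.1}$$

Here $\epsilon=1-\lambda_2$ is the eigenvalue gap, $N_{\mathbf q}=\|\mathbf q/\sqrt\pi\|_2$, and $\nu=\max_{x,y}\pi(x)/\pi(y)\ge 1$. The number $\lambda_2$ is the second largest eigenvalue taken with its sign, so eigenvalues near $-1$ do not weaken the bound.

We prove (1.1) in this generality, with $8$ in place of $20\nu$. Better constants are known. The contribution is the proof, which is contained entirely in Section 2.

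## Previous Work

Gillman bounds the moment generating function of $t_n$ by the largest eigenvalue of a perturbed transition matrix, and he controls that eigenvalue by complex analysis. The journal version [Gi98] removes $\nu$. Dinwoodie [Di], Kahale [Kah] and Lezaud [Le] refined the eigenvalue estimate, and León and Perron [LP] found the optimal exponent for $\lambda_2\ge0$. Wagner [Wa] and Huang and Li [HL] estimate the generating function by elementary means.

The simplest earlier proofs we know of are those of Healy [He] and Kachaiev [Kac]. They allow the set $A$ to change with time, and Kachaiev obtains the sharp constant. Both use the *absolute* gap $1-\max_{i\ge2}|\lambda_i|$. This can be arbitrarily small compared with $\epsilon$, so their theorems do not contain (1.1). The arguments of [CLLM, HH, RR, Ra, SSV] likewise use the absolute gap or a mixing time.

## Methods

We ask how the walk spends its time, given that it deviates. Let $\rho$ be this conditional occupation distribution, let $h=\sqrt{\rho/\pi}$, and let $P$ be the transition matrix. Theorem 2 says that the stationary walk deviates with probability at most $\langle h,Ph\rangle^{n-1}$. Since $\rho$ gives $A$ too much weight, $h$ is far from constant, and the eigenvalue gap keeps $\langle h,Ph\rangle$ away from $1$.

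The table compares what the proofs require. Each earlier proof listed also introduces a generating function and chooses its parameter.

| Proof | Gap | Main steps |
|---|---|---|
| [Gi93] | signed | gap of the perturbed matrix; contour integral; Cauchy's estimate |
| [LP] | signed | Perron–Frobenius theorem; comparison with a two-state chain; solution of that chain |
| [Wa] | signed | symmetrization; reduction to a $2\times2$ form; estimates of its entries and norm |
| [HL] | signed | recursion in $n$; variance bound for a conditional generating function |
| [He] | absolute | coupled recursions for the components along and orthogonal to $\pi$ |
| [Kac] | absolute | operator factorization; resolvent criterion; two-point reduction; Hoeffding's lemma |
| Section 2 | signed | one likelihood ratio; Jensen twice; Cauchy–Schwarz twice |

The ingredients have a history. Conditioning on a rare event in order to bound its probability is the method of Csiszár [Cs] and Marton [Ma86]. Relative entropy arguments of this kind were applied to contracting chains in [Ma96] and to Doeblin chains in [KLM]. The product $M$ below and the test function $\sqrt{\rho/\pi}$ come from Donsker and Varadhan [DV]. Cerf [Ce] combines their martingale with the minimax theorem to get a finite-time bound, with an infimum over the starting point. Peyre [Pe] combines conditioning with time reversal to prove Carne's bound.

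Lemma 1 is the transportation-information inequality of Guillin, Léonard, Wu and Yao [GLWY, Section 3], and its one-line proof is Le Cam's comparison of total variation with Hellinger affinity. Those authors deduce a continuous-time Hoeffding bound through the Feynman–Kac semigroup. Wang and Wu [WW] develop the discrete-time counterpart by large deviation techniques. What we believe to be new is the finite-time inequality of Theorem 2 and its use to pass directly from Lemma 1 to (1.1).

Section 2 proves the main theorem. Section 3, which is not needed for (1.1), treats non-reversible chains. Section 4 lists two questions.

# 2 The Main Theorem

## Preliminaries

NOTATION

Let $G$ be a finite connected undirected graph with at least two vertices and positive edge weights $w_{xy}$. Loops are allowed, and $w_{xy}=0$ for non-edges. Put $w_x=\sum_yw_{xy}$. The random walk $x_0,x_1,\dots$ has transition matrix $P=(p_{xy})$, where $p_{xy}=w_{xy}/w_x$, and stationary distribution $\pi(x)\propto w_x$. We write $\Pr_{\mathbf q}$ when $x_0$ has distribution $\mathbf q$. Without a subscript, $\Pr$ and $\mathrm E$ refer to the stationary walk.

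A *trajectory* is a sequence $(x_1,\dots,x_n)$ with every $p_{x_ix_{i+1}}>0$. Since $\pi(x)p_{xy}=\pi(y)p_{yx}$, the stationary walk gives a trajectory and its reversal the same positive probability.

For real functions $u,v$ and a distribution $\rho$ on the vertices, put

$$\rho(u)=\sum_x\rho(x)u(x),\qquad \langle u,v\rangle=\pi(uv),\qquad \|u\|^2=\langle u,u\rangle,\qquad Pu(x)=\sum_yp_{xy}u(y).$$

In this notation $N_{\mathbf q}=\|\mathbf q/\pi\|\ge1$.

THE EIGENVALUE GAP

The matrix $P$ is self-adjoint for this inner product, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge-1$. Thus $\epsilon=1-\lambda_2\le2$. Splitting a unit vector $h$ into its components along and orthogonal to the constant function $1$ gives

$$\langle h,Ph\rangle\le\langle h,1\rangle^2+\lambda_2\big(1-\langle h,1\rangle^2\big)=1-\epsilon\big(1-\langle h,1\rangle^2\big).\tag{2.1}$$

## Main Theorem

**Theorem 1** *Let $G$ be as above, with eigenvalue gap $\epsilon$. Let $f$ be a function from the vertices to $[0,1]$, and put $t_n=f(x_1)+\dots+f(x_n)$. For every starting distribution $\mathbf q$, every integer $n\ge1$ and every $\gamma\ge0$,*

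$$\Pr\nolimits_{\mathbf q}[t_n-n\pi(f)\ge\gamma]\le2N_{\mathbf q}\,e^{-\gamma^2\epsilon/(8n)}.\tag{2.2}$$

**Remarks.** (i) Taking $f$ to be the indicator of $A$ gives (1.1), because $8\le20\nu$.

(ii) Rescaling $f$ gives Gillman's version for arbitrary nonnegative functions. Replacing $f$ by $1-f$ gives the lower tail.

## Reducing the Problem to a Single Vector

**Theorem 2** *Let $n\ge2$, and let $B$ be a nonempty set of trajectories $(x_1,\dots,x_n)$ in $G$ that is closed under reversal. For the stationary walk, put*

$$\rho(x)=\frac1{n-1}\sum_{i=1}^{n-1}\Pr[x_i=x\mid B],\qquad h=\sqrt{\rho/\pi}.$$

*Then $\Pr[B]\le\langle h,Ph\rangle^{n-1}$.*

**Proof.** By definition, $\rho$ is the average of the conditional distributions of $x_1,\dots,x_{n-1}$. By reversal, it is also the average of those of $x_2,\dots,x_n$. In particular $h$ is positive along every trajectory in $B$, so

$$M=\prod_{i=1}^{n-1}\frac{h(x_{i+1})}{Ph(x_i)}$$

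is defined and positive on $B$.

Consider a second walk, which draws $x_1$ from $\pi$ and moves from $x$ to $y$ with probability $p_{xy}h(y)/Ph(x)$. (It stays put if $Ph(x)=0$.) This multiplies the probability of each trajectory in $B$ by $M$. The second walk lies in $B$ with probability at most $1$, so $\Pr[B]\,\mathrm E[M\mid B]\le1$. Applying Jensen's inequality twice,

$$\log\Pr[B]\;\le\;\mathrm E[-\log M\mid B]\;=\;(n-1)\sum_x\rho(x)\log\frac{Ph(x)}{h(x)}\;\le\;(n-1)\log\sum_x\rho(x)\frac{Ph(x)}{h(x)}.\tag{2.3}$$

The sums run over the support of $\rho$. The equality uses the first description of $\rho$ for the denominators of $M$, and the second for the numerators. Since $\rho=\pi h^2$, the last sum is $\langle h,Ph\rangle$. ∎

**Explanation.** The second walk is the random walk with edge weights $w_{xy}h(x)h(y)$. It favors the vertices that the conditioned walk favors, so the event $B$ selects its own change of measure. Reversal removes the boundary term $\mathrm E[\log h(x_1)-\log h(x_n)\mid B]$, which would otherwise appear in (2.3). Negative eigenvalues cause no trouble, because only an upper bound on $\langle h,Ph\rangle$ is needed.

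PROOF OF THEOREM 1

**Lemma 1** *If $\rho$ is a distribution on the vertices, $h=\sqrt{\rho/\pi}$, and $0\le f\le1$, then*

$$\langle h,Ph\rangle\le1-\epsilon\big(\rho(f)-\pi(f)\big)^2.$$

**Proof.** We have $\|h\|=1$ and $|f-\frac12|\le\frac12$. By the Cauchy–Schwarz inequality,

$$|\rho(f)-\pi(f)|=\big|\langle h^2-1,\,f-\tfrac12\rangle\big|\le\tfrac12\|h-1\|\,\|h+1\|=\sqrt{1-\langle h,1\rangle^2},$$

since $\|h\pm1\|^2=2\pm2\langle h,1\rangle$. Now use (2.1). ∎

Let $B$ be the set of trajectories with $t_n-n\pi(f)\ge\gamma$. It is closed under reversal. We may assume it is nonempty, so $\gamma\le n$. We may also assume $\gamma\ge2$, since otherwise $\gamma^2\epsilon/(8n)\le\gamma/4<1/2$ and the right side of (2.2) exceeds $1$. In particular $n\ge2$.

Take $\rho$ and $h$ from Theorem 2. On $B$ we have $\sum_{i=1}^{n-1}(f(x_i)-\pi(f))\ge\gamma-1\ge\gamma/2$. Taking the expectation given $B$ shows that $\rho(f)-\pi(f)\ge\gamma/(2(n-1))$. By Theorem 2 and Lemma 1,

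$$\Pr[B]\le\Big(1-\frac{\gamma^2\epsilon}{4(n-1)^2}\Big)^{n-1}\le e^{-\gamma^2\epsilon/(4n)}.$$

Finally, the standard application of the Cauchy–Schwarz inequality changes the starting distribution:

$$\Pr\nolimits_{\mathbf q}[B]=\mathrm E\Big[\frac{\mathbf q(x_0)}{\pi(x_0)}\,\mathbf 1_B\Big]\le N_{\mathbf q}\sqrt{\Pr[B]}.\tag{2.4}$$

The last two displays give (2.2). ∎

# 3 Non-Reversible Chains

If $h$ is allowed to depend on time, reversal is no longer needed and the factor $2$ in (2.2) disappears.

Let $P$ now be any finite transition matrix with a positive stationary distribution $\pi$, and keep the notation of Section 2. Let $P^*$ be the adjoint of $P$, and let $\epsilon$ be the eigenvalue gap of $(P+P^*)/2$. That matrix has the same quadratic form as $P$, so (2.1) and Lemma 1 still hold. So does (2.4).

**Theorem 3** *In this setting, let $f$ take values in $[0,1]$ and have variance $\sigma^2$ under $\pi$. For every starting distribution $\mathbf q$, every integer $n\ge1$ and every $\gamma>0$,*

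$$\Pr\nolimits_{\mathbf q}[t_n-n\pi(f)\ge\gamma]\le N_{\mathbf q}\exp\Big(-\frac{\gamma^2\epsilon}{2(n+1)}\Big),\tag{3.1}$$

$$\Pr\nolimits_{\mathbf q}[t_n-n\pi(f)\ge\gamma]\le N_{\mathbf q}\exp\Big(-\frac{\gamma^2\epsilon}{8(n+1)\sigma^2+4\gamma}\Big).\tag{3.2}$$

*For $\mathbf q=\pi$, both exponents may be doubled.*

**Proof.** By (2.4) it is enough to prove the last assertion. Let $B$ be the set of trajectories with $t_n-n\pi(f)\ge\gamma$, and assume it is nonempty. Define unit vectors

$$h_0=h_{n+1}=1,\qquad h_i(x)=\sqrt{\Pr[x_i=x\mid B]/\pi(x)}\quad(1\le i\le n).$$

Put $a_i=\langle h_i,Ph_{i+1}\rangle$ for $0\le i\le n$. By stationarity, $a_0=\pi(h_1)>0$.

The second walk now draws $x_1$ from the distribution $\pi h_1/a_0$. At time $i$ it moves from $x$ to $y$ with probability $p_{xy}h_{i+1}(y)/Ph_{i+1}(x)$, and it stays put if the denominator vanishes. Since $Ph_{n+1}=1$, this multiplies the probability of each trajectory in $B$ by the positive number

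$$M=\frac1{a_0}\prod_{i=1}^n\frac{h_i(x_i)}{Ph_{i+1}(x_i)}.$$

Given $B$, the vertex $x_i$ has distribution $\pi h_i^2$. As in (2.3),

$$\log\Pr[B]\le\mathrm E[-\log M\mid B]\le\sum_{i=0}^n\log a_i\le\sum_{i=0}^n(a_i-1).$$

Define a unit vector $h\ge0$ by $(n+1)h^2=\sum_{i=0}^nh_i^2=\sum_{i=0}^nh_{i+1}^2$. The Cauchy–Schwarz inequality gives $\sum_{i=0}^nh_i(x)h_{i+1}(y)\le(n+1)h(x)h(y)$. Multiplying by $\pi(x)p_{xy}$ and summing, we get $\sum_ia_i\le(n+1)\langle h,Ph\rangle$. Therefore

$$\log\Pr[B]\le-(n+1)\big(1-\langle h,Ph\rangle\big).\tag{3.3}$$

Put $g=f-\pi(f)$ and $\delta=\gamma/(n+1)$. Then

$$\langle h^2,g\rangle=\frac{\mathrm E[t_n-n\pi(f)\mid B]}{n+1}\ge\delta.$$

Lemma 1, with $\rho=\pi h^2$, gives $1-\langle h,Ph\rangle\ge\epsilon\delta^2$. With (3.3) this proves (3.1) for $\mathbf q=\pi$, with the exponent doubled.

For (3.2), write $h=c+u$ with $c=\langle h,1\rangle\in[0,1]$, and let $s=\|u\|=\sqrt{1-c^2}$. Since $\pi(g)=0$ and $g\le1$,

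$$\delta\le2c\langle u,g\rangle+\langle u^2,g\rangle\le2\sigma s+s^2.$$

Hence $s\ge\delta/(\sqrt{\sigma^2+\delta}+\sigma)$, and so $s^2\ge\delta^2/(4\sigma^2+2\delta)$. By (2.1) and (3.3),

$$\log\Pr[B]\le-(n+1)\epsilon s^2\le-\frac{\gamma^2\epsilon}{4(n+1)\sigma^2+2\gamma}.\qquad∎$$

**Remarks.** (i) Inequality (3.1) contains the journal form of Gillman's theorem [Gi98], whose right side is $(1+\gamma\epsilon/(10n))\,N_{\mathbf q}\,e^{-\gamma^2\epsilon/(20n)}$.

(ii) For the indicator of $A$ we have $\sigma^2\le\pi(A)$. Thus (3.2) has the first three features requested in the open questions of [Gi93, Section 2.4]: it is free of $\nu$, it improves for small sets, and it applies to non-reversible chains.

(iii) Bounds of these kinds appear in [Le, FJS, JSF], and we claim only the derivation. See [HL, Appendix B] for a discussion of the non-reversible case of [FJS, JSF].

# 4 Further Work

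## Open Questions

1. For a stationary reversible walk with $\epsilon\le1$, the optimal coefficient of $\gamma^2/n$ in the exponent is $2\epsilon/(2-\epsilon)$ [LP]. Theorem 3 gives $\epsilon n/(n+1)$. The ratio of the two tends to $1$ as $\epsilon\to0$ and $n\to\infty$. Can an equally short conditioning argument give the optimal coefficient for every $\epsilon\le1$?

2. Theorem 2 applies to every event closed under reversal. Does it give useful bounds for statistics other than sums, such as the number of distinct vertices visited?

# Bibliography

[Ce] R. Cerf, "A martingale minimax exponential inequality for Markov chains," preprint, 2022.

[CLLM] K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher, "Chernoff–Hoeffding bounds for Markov chains: generalized and simplified," *Proceedings of STACS* (2012), 124–135.

[Cs] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Annals of Probability* **12** (1984), 768–793.

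[Di] I. H. Dinwoodie, "A probability inequality for the occupation measure of a reversible Markov chain," *Annals of Applied Probability* **5** (1995), 37–43.

[DV] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Communications on Pure and Applied Mathematics* **28** (1975), 1–47.

[FJS] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *Journal of Machine Learning Research* **22** No. 139 (2021), 1–35.

[Gi93] D. Gillman, *Hidden Markov Chains: Convergence Rates and the Complexity of Inference*, Ph.D. thesis, MIT, 1993.

[Gi98] D. Gillman, "A Chernoff bound for random walks on expander graphs," *SIAM Journal on Computing* **27** (1998), 1203–1220.

[GLWY] A. Guillin, C. Léonard, L. Wu, and N. Yao, "Transportation-information inequalities for Markov processes," *Probability Theory and Related Fields* **144** (2009), 669–695; arXiv:0706.4193.

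[HH] J. Hązła and T. Holenstein, "Upper tail estimates with combinatorial proofs," *Proceedings of STACS* (2015), 392–405.

[He] A. D. Healy, "Randomness-efficient sampling within NC¹," *Computational Complexity* **17** (2008), 3–37.

[HL] D. Huang and X. Li, "Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof," arXiv:2408.04930 (2024).

[JSF] B. Jiang, Q. Sun, and J. Fan, "Bernstein's inequality for general Markov chains," arXiv:1805.10721 (2018).

[Kac] O. Kachaiev, "A short operator proof of Hoeffding inequalities for Markov chains," arXiv:2609.23098 (2026).

[Kah] N. Kahale, "Large deviation bounds for Markov chains," *Combinatorics, Probability and Computing* **6** (1997), 465–474.

[KLM] I. Kontoyiannis, L. A. Lastras-Montaño, and S. P. Meyn, "Relative entropy and exponential deviation bounds for general Markov chains," *Proceedings of the IEEE International Symposium on Information Theory* (2005).

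[LP] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Annals of Applied Probability* **14** (2004), 958–970.

[Le] P. Lezaud, "Chernoff-type bound for finite Markov chains," *Annals of Applied Probability* **8** (1998), 849–867.

[Ma86] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory* **32** (1986), 445–446.

[Ma96] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geometric and Functional Analysis* **6** (1996), 556–571.

[Pe] R. Peyre, "A probabilistic approach to Carne's bound," *Potential Analysis* **29** (2008), 17–36.

[Ra] S. Rao, "A Hoeffding inequality for Markov chains," *Electronic Communications in Probability* **24** (2019); arXiv:1806.11519.

[RR] S. Rao and O. Regev, "A sharp tail bound for the expander random sampler," arXiv:1703.10205 (2017).

[SSV] M. Saks, A. Srinivasan, and R. Valieva, "Concentration from product moments via an additional element of randomness," arXiv:2608.04125 (2026).

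[Wa] R. Wagner, "Tail estimates for sums of variables sampled by a random walk," *Combinatorics, Probability and Computing* **17** (2008), 307–316.

[WW] N.-Y. Wang and L. Wu, "Transport-information inequalities for Markov chains," *Annals of Applied Probability* **30** (2020), 1276–1320.
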